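# A Short Analysis of Model-Free Learning in Non-stationary CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Non-stationary Triple-Q, the model-free algorithm of Wei, Ghosh, Shroff, Ying and Zhou for episodic constrained Markov decision processes (CMDPs) that change over time. Their main theorem gives dynamic regret $\tilde{\mathcal O}(H^4S^{1/2}A^{1/2}B^{1/3}K^{4/5})$ and zero constraint violation. We give a short proof for the same algorithm and parameters, with explicit constants. It rests on a telescoping identity, a comparison with one value function per frame, and one quadratic inequality for the virtual queue. The only outside result used is the Azuma–Hoeffding inequality. We also show that the restrictions on the budget $B$ that the original proof uses, but its statement omits, cannot be dropped.

## 1 INTRODUCTION

In safe reinforcement learning, an agent must collect reward while keeping its expected utility above a threshold. When the environment drifts, the agent must also discard old data, yet it has to remember any shortfall in utility that it has run up. Non-stationary Triple-Q (Wei et al., 2023) does this by restarting its Q-tables in every frame and carrying a single virtual queue across frames.

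The algorithm is simple, but the proof of its guarantee, Theorem 1 of that paper, takes eleven lemmas. We prove the guarantee from three. We keep the original plan of optimism, estimation error and drift, and simplify each part. Our contributions are as follows.

- **One inequality controls the queue.** The scale $\eta$ of the queue is exactly the square root of the number of frames, so fluctuations as large as those of a random walk are affordable. The potential $((Z-\theta)^+)^2$ therefore gives the regret at $\theta=0$ and the violation at a larger $\theta$. No exponential moments of the queue are needed.
- **The estimation error telescopes.** Summing the update rule compares the estimates with the rewards actually collected, on every sample path.
- **One comparator serves a whole frame.** Maximizing the Bellman backup over the episodes of the frame gives a function that dominates every policy in every episode. We need no perturbation bound for value functions, no occupancy measures and no tightened linear program.

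Table 1 compares the two proofs.

| Task | Wei et al. (2023) | This paper |
|---|---|---|
| Estimation error | Unrolled updates, exchange of sums, Bellman recursion for the played policies | Pathwise telescoping (Lemma 1) |
| Optimism | Perturbation lemma, then a comparator for each episode | One comparator per frame (Lemma 2) |
| Cost of tightening | Two linear programs | Weighted average of two inequalities |
| Queue, for regret | Quadratic drift lemma | Lemma 3 |
| Queue, for violation | Second drift lemma, imported exponential-moment lemma, moment computation | Lemma 3 again |

*Table 1: Ingredients of the two proofs.*

## 2 RELATED WORK

**Non-stationary MDP.** Mao et al. (2021) combine restarts and a variation bonus with the optimistic Q-learning of Jin et al. (2018). The concentration step and the induction in our Lemma 2 follow Jin et al. Our telescoping identity is a summed form of one of their learning-rate identities. Maximizing a backup over a family of models is the idea of extended value iteration (Jaksch et al., 2010), which we use only in the analysis.

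**CMDP.** The closest works are Wei et al. (2023) and its stationary predecessor, Triple-Q (Wei et al., 2022). From them we take optimism for the combined Q-function and the idea of mixing an optimal policy with a Slater policy. Both bound the queue by an exponential-moment argument in the style of Hajek (1982). Zhou and Ji (2022) compare that method with one based on a projected multiplier and convex duality. The multiplier of the present algorithm has no upper projection. Ding and Lavaei (2023) treat non-stationary CMDPs with a different, model-based algorithm. We know of no proof of the theorem considered here other than the original one.

**Virtual queues.** Quadratic drift, and the square-root bound on a queue that it yields, are classical (Neely, 2010). Centering the potential away from zero is also a known device (Huang and Neely, 2011). Our observation is that these elementary tools are already enough for zero violation here.

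## 3 PROBLEM FORMULATION

There are $S$ states, $A$ actions and $K$ episodes of $H$ steps. Each episode starts at a fresh state $x_{k,1}\sim\mu_0$. At step $h$ of episode $k$, action $a$ in state $x$ yields reward $r_{k,h}(x,a)\in[0,1]$, utility $g_{k,h}(x,a)\in[0,1]$ and a next state drawn from $\mathbb P_{k,h}(\cdot\mid x,a)$. These functions are fixed in advance and unknown to the agent. We write $\mathbb P_{k,h}U(x,a)$ for the expectation of $U$ at the next state.

For a possibly randomized policy $\pi$, let $v_k^\pi$ and $w_k^\pi$ be its expected total reward and utility in episode $k$. Given a threshold $\rho\in[0,H]$, let $\pi_k^*$ maximize $v_k^\pi$ subject to $w_k^\pi\ge\rho$, and call the maximum $v_k^*$. The dynamic regret and the constraint violation are

$$
\mathcal R(K)=\sum_{k}v_k^*-\mathbb E\sum_{k,h}r_{k,h}(x_{k,h},a_{k,h}),\qquad
\mathcal V(K)=K\rho-\mathbb E\sum_{k,h}g_{k,h}(x_{k,h},a_{k,h}).
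$$

By the tower property, these equal the usual expressions in terms of the value functions of the played policies. Zero violation means $\mathcal V(K)\le0$.

**Assumption 1 (Slater's condition).** There is $\delta>0$ such that every episode $k$ has a policy $\pi$ with $w_k^\pi\ge\rho+\delta$.

In particular, $\rho+\delta\le H$.

**Variation.** The total variation budget is

$$
B=\sum_{k<K}\sum_h\Big(\|r_{k,h}-r_{k+1,h}\|_\infty+\|g_{k,h}-g_{k+1,h}\|_\infty+\max_{x,a}\|(\mathbb P_{k,h}-\mathbb P_{k+1,h})(\cdot\mid x,a)\|_1\Big).
$$

## 4 ALGORITHM FOR TABULAR CMDPs

The algorithm, its parameters and the assumption in this section are those of Wei et al. (2023). Set

$$
\chi=K^{1/5},\quad \eta=K^{1/5}B^{1/3},\quad \iota=128\log(\sqrt{2SAH}\,K),\quad \epsilon=\frac{8\sqrt{SAH^6\iota^3}\,B^{1/3}}{K^{1/5}},
$$

$$
\alpha_t=\frac{\chi+1}{\chi+t},\qquad b_t=\frac H4\sqrt{\iota\alpha_t}.
$$

The episodes are split into $M=K/D$ consecutive frames $\mathcal N_1,\dots,\mathcal N_M$ of length $D=K^{3/5}B^{-2/3}$. As in the original, $D$ and $M$ are taken to be integers. Let $B^{(T)}$ be the part of the sum defining $B$ that comes from $k\in\mathcal N_T$.

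**Assumption 2 (Local budget).** The bonus parameter $\tilde b$ satisfies $B^{(T)}\le\tilde b\le B/M$ for all $T$.

The algorithm keeps tables $Q_h,C_h$ and a queue $Z_T$. Put $\lambda_T=Z_T/\eta$. In frame $T$, the *greedy action* at $(x,h)$ maximizes $Q_h(x,\cdot)+\lambda_TC_h(x,\cdot)$, with ties broken by a fixed rule. Let $V_h(x)$ and $W_h(x)$ be the current entries of $Q_h$ and $C_h$ at that action, and let $V_{H+1}=W_{H+1}=0$. (The original pseudocode caches $V_h,W_h$ and leaves their initialization implicit. This is the meaning its analysis gives them.)

> **Algorithm 1: Non-stationary Triple-Q.** Set $Z_1=0$. For each frame $T=1,\dots,M$:
>
> 1. Set all entries of $Q_h$ and $C_h$ to $H$, and all visit counts to zero.
> 2. For $k\in\mathcal N_T$ and $h=1,\dots,H$, play the greedy action $a=a_{k,h}$ at $x=x_{k,h}$ and observe $x'=x_{k,h+1}$. If this is the $t$-th visit to $(x,a,h)$ in the frame, update
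> $$Q_h(x,a)\leftarrow(1-\alpha_t)Q_h(x,a)+\alpha_t\big[r_{k,h}(x,a)+V_{h+1}(x')+b_t+2H\tilde b\big],$$
> $$C_h(x,a)\leftarrow(1-\alpha_t)C_h(x,a)+\alpha_t\big[g_{k,h}(x,a)+W_{h+1}(x')+b_t+2H\tilde b\big].$$
> 3. Let $\bar C_T$ be the average over $k\in\mathcal N_T$ of $C_1(x_{k,1},a_{k,1})$, read just after its update. Set
> $$X_T=\rho+\epsilon-\bar C_T,\qquad Z_{T+1}=(Z_T+X_T)^+.$$

We call the bracketed quantities *targets*. Define $\bar Q_T$ from $Q_1$ as $\bar C_T$ is defined from $C_1$. Write $\mathbb E_T$ for expectation given the history before frame $T$.

## 5 RESULTS OF TABULAR CMDPs

**Theorem 1** (Wei et al., 2023). *Let Assumptions 1 and 2 hold, let $B\ge1$, and suppose that*

$$
K\ge\max\Big\{\big(16\sqrt{SAH^6\iota^3}/\delta\big)^5,\ e^{1/\delta}\Big\}.\tag{1}
$$

*Then Algorithm 1 satisfies*

$$
\mathcal R(K)\le\Big(1+\frac2\delta\Big)HK\epsilon=\tilde{\mathcal O}\big(H^4S^{1/2}A^{1/2}B^{1/3}K^{4/5}\big).
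$$

*Moreover, $\mathcal V(K)\le0$ when $K\ge\big(16\sqrt{SAH^6\iota^3}\,B^{1/3}/\delta\big)^5$, that is, when $\epsilon\le\delta/2$.*

**Remark 1.** The original statement lists only (1). Its proof also imposes $\epsilon\le\delta/2$ (Section 5.2 and Appendix E there). It treats $B$ as bounded below when it absorbs terms of order $K^{4/5}B^{-1/3}$ into $K^{4/5}B^{1/3}$. Appendix C shows that the statement is false if either restriction is removed. It also extends our proof to every fixed $B\in(0,1)$.

If $\epsilon>\delta/2$, the claimed regret bound exceeds $HK$ and there is nothing to prove. **From now on assume $\epsilon\le\delta/2$.**

Put $u=B^{1/3}K^{-1/5}$ and $G=H^2\sqrt\iota$. The parameters satisfy

$$
M=\eta^2,\qquad D=\chi/u^2,\qquad \tilde b\le u/\chi,\qquad \epsilon=8H\iota G\sqrt{SA}\,u.
$$

We have $\iota\ge36$ and $\delta\le H$. Hence $u\le1$, and (1) gives $\chi\ge16H^2\sqrt{SA}$. All learning errors will be bounded by

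$$
\Delta=\frac{2H^2}{\chi}+\frac{2H^2SA}{D}+G\sqrt{\frac{SA(\chi+1)}{D}}+4H^2\tilde b .
$$

Since $B\ge1$, both $1/\chi$ and $1/\eta$ are at most $u$. Each of the four terms of $\Delta$ is then at most $2G\sqrt{SA}\,u$, and so

$$
\Delta\le\frac\epsilon\iota,\qquad \frac G\eta\le\frac{\epsilon}{8H\iota},\qquad \sigma:=\epsilon+\Delta\le\frac{3\delta}4.\tag{2}
$$

The first two lemmas describe one frame and are proved in Appendix B.

**Lemma 1 (Estimation error).** *All table entries stay in $[0,G]$. On every sample path, for every $T$,*

$$
D\bar Q_T\le\sum_{k\in\mathcal N_T}\sum_h r_{k,h}(x_{k,h},a_{k,h})+D\Delta .
$$

*The same inequality holds with $\bar C_T$ and $g$ in place of $\bar Q_T$ and $r$.*

**Lemma 2 (Optimism).** *For every $T$, every $k\in\mathcal N_T$ and every policy $\pi$,*

$$
\mathbb E_T[\bar Q_T+\lambda_T\bar C_T]\ge v_k^\pi+\lambda_Tw_k^\pi-(1+\lambda_T)\Delta .
$$

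**Lemma 3 (Queue).** *Let $\theta\ge0$ and $Y_T=(Z_T-\theta)^+$. On every sample path,*

$$
Y_{M+1}^2\le2\sum_{T=1}^MY_TX_T+MG^2 .
$$

*Proof.* Both $\rho+\epsilon$ and $\bar C_T$ lie in $[0,G]$, so $|X_T|\le G$. Also $Y_{T+1}=(Z_T-\theta+X_T)^+\le|Y_T+X_T|$. Square, sum over $T$, and use $Y_1=0$. ∎

Now substitute $\bar C_T=\rho+\epsilon-X_T$ in Lemma 2. Taking $\pi=\pi_k^*$, and then the Slater policy, gives

$$
\lambda_T\mathbb E_TX_T\le\mathbb E_T\bar Q_T+\Delta-v_k^*+\lambda_T\sigma,\tag{3}
$$

$$
\lambda_T\mathbb E_TX_T\le\mathbb E_T\bar Q_T+\Delta-\lambda_T(\delta-\sigma).\tag{4}
$$

### 5.1 Dynamic Regret

Average (3) and (4) with weights $1-\sigma/\delta$ and $\sigma/\delta$. The multiplier cancels on the right. As $v_k^*\le H$, we get

$$
v_k^*\le\mathbb E_T\bar Q_T+\Delta+\frac{H\sigma}\delta-\lambda_T\mathbb E_TX_T\qquad(k\in\mathcal N_T).
$$

Sum over all episodes and take expectations. Lemma 1 bounds $D\sum_T\bar Q_T$ by the collected reward plus $K\Delta$. Lemma 3 with $\theta=0$ gives $-D\sum_T\lambda_TX_T\le KG^2/(2\eta)$. Therefore

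$$
\frac{\mathcal R(K)}K\le2\Delta+\frac{G^2}{2\eta}+\frac{H\sigma}\delta.\tag{5}
$$

By (2), the first two terms total at most $H\epsilon$, and $\sigma\le2\epsilon$. This proves the regret bound. Its $\tilde{\mathcal O}$ form follows from $1/\delta\le\log K$.

### 5.2 Constraint Violation

Since $\bar Q_T\le G$ and $\Delta\le\delta\le G$, the right side of (4) is at most $2G-\lambda_T\delta/4$. Hence $\mathbb E_TX_T\le0$ whenever $Z_T\ge\theta:=8G\eta/\delta$. For this $\theta$ we have $\mathbb E[Y_TX_T]\le0$, so Lemma 3 gives $\mathbb EY_{M+1}^2\le MG^2=\eta^2G^2$. By Cauchy–Schwarz,

$$
\mathbb EZ_{M+1}\le\theta+\mathbb EY_{M+1}\le(1+8/\delta)\,G\eta .
$$

The queue update implies $\sum_TX_T\le Z_{M+1}$. Lemma 1 for the utilities and $M=\eta^2$ now give

$$
\frac{\mathcal V(K)}K\le\frac1M\sum_T\mathbb EX_T-\epsilon+\Delta\le\Big(1+\frac8\delta\Big)\frac G\eta+\Delta-\epsilon.\tag{6}
$$

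By (2), the right side is at most $\epsilon\big((2+1/\delta)/\iota-1\big)$. This is nonpositive because $2+1/\delta\le2+\log K\le\iota$. Theorem 1 follows. ∎

## 6 CONCLUSION

The guarantee for Non-stationary Triple-Q follows from two properties of a frame. The estimates exceed the collected returns by little, and their combination is optimistic in expectation. Given these, one second-moment inequality yields both the regret bound and zero violation. We have not addressed unknown budgets or linear function approximation, which Wei et al. (2023) treat in separate theorems.

## A NOTATION TABLE

| Notation | Definition |
|---|---|
| $D,\ M$ | Length and number of frames |
| $G,\ \Delta$ | Bound on table entries, and learning error per episode |
| $Q^-_{k,h},\ Q^+_{k,h}$ | The entry $Q_h(x_{k,h},a_{k,h})$ just before and just after its update in episode $k$; zero for $h=H+1$ |
| $C^-_{k,h},\ C^+_{k,h}$ | The same for $C_h$ |

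## B PROOFS OF THE TECHNICAL LEMMAS

Fix a frame $T$. Sums over $k$ run over $\mathcal N_T$.

### B.1 Proof of Lemma 1

We treat $Q$; the argument for $C$ is identical. Since $2H\tilde b\le2H/\chi\le1$, the reward and bonuses in one target total at most $2+H\sqrt\iota/4\le H\sqrt\iota$. By induction over the updates, the entries of $Q_h$ lie in $[0,(H-h+1)H\sqrt\iota]\subseteq[0,G]$.

Consider one entry, visited $n$ times, with successive values $q_0=H,q_1,\dots,q_n$ and targets $y_1,\dots,y_n$. Multiplying its update by $\chi+t$ gives

$$
\chi q_t+\big(tq_t-(t-1)q_{t-1}\big)=(\chi+1)y_t .
$$

The term in parentheses telescopes to $nq_n\ge0$, so

$$
\sum_{t=1}^nq_t\le(1+1/\chi)\sum_{t=1}^ny_t.\tag{7}
$$

Also $\sum_{t=1}^nq_{t-1}\le H+\sum_{t=1}^nq_t$. Summing this last inequality over the $SA$ entries of step $h$ gives

$$
\sum_kQ^-_{k,h}\le HSA+\sum_kQ^+_{k,h}.\tag{8}
$$

The bonuses of one entry satisfy $\sum_{t\le n}b_t\le\frac H2\sqrt{\iota(\chi+1)n}$. The visit counts at step $h$ sum to $D$, so by Cauchy–Schwarz their square roots sum to at most $\sqrt{SAD}$.

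Write $\Sigma_h=\sum_kQ^+_{k,h}$ and $R_h=\sum_kr_{k,h}(x_{k,h},a_{k,h})$. The next action is greedy, so the value $V_{h+1}(x_{k,h+1})$ in a target equals $Q^-_{k,h+1}$. Summing (7) over the entries of step $h$, and applying (8) at step $h+1$, yields

$$
\Sigma_h\le(1+1/\chi)(R_h+\Sigma_{h+1}+\beta),\qquad \beta=HSA+\tfrac H2\sqrt{\iota(\chi+1)SAD}+2H\tilde bD .
$$

We have $\Sigma_{H+1}=0$, $\sum_hR_h\le HD$ and $(1+1/\chi)^H\le1+2H/\chi\le2$. Iterating over $h$ gives

$$
D\bar Q_T=\Sigma_1\le\sum_hR_h+\frac{2H^2D}\chi+2H\beta=\sum_hR_h+D\Delta .\qquad∎
$$

### B.2 Proof of Lemma 2

We use the Azuma–Hoeffding inequality (Azuma, 1967) in the following form. If $\xi_i$ are martingale differences with $|\xi_i|\le H$, the $c_i$ are constants and $b>0$, then

$$
\Pr\Big(\sum_{i\le t}c_i\xi_i<-b\Big)\le\exp\Big(-\frac{b^2}{2H^2\sum_{i\le t}c_i^2}\Big).
$$

Condition on the history before the frame, so that $\lambda=\lambda_T$ is fixed. Put

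$$
\ell_{k,h}=\frac{r_{k,h}+\lambda g_{k,h}}{1+\lambda}\in[0,1],\qquad F_h=\frac{Q_h+\lambda C_h}{1+\lambda},\qquad F_{H+1}=0 .
$$

The table $F_h$ starts at $H$ and is updated at rate $\alpha_t$ with target $\ell_{k,h}(x,a)+\max_{a'}F_{h+1}(x',a')+b_t+2H\tilde b$.

**Step 1: the comparator.** Set $U_{H+1}=0$ and define, backward in $h$,

$$
F_h^\circ(x,a)=\max_{j\in\mathcal N_T}\big\{\ell_{j,h}(x,a)+\mathbb P_{j,h}U_{h+1}(x,a)\big\},\qquad U_h(x)=\max_aF^\circ_h(x,a).
$$

By backward induction, $0\le U_h\le H-h+1$, and $U_h$ dominates the value of every policy for the payoff $\ell$ in every episode of the frame. In particular,

$$
\mathbb E_{x\sim\mu_0}U_1(x)\ge\frac{v_k^\pi+\lambda w_k^\pi}{1+\lambda}\qquad(k\in\mathcal N_T).\tag{9}
$$

Between two episodes of the frame, the payoffs differ by at most $\tilde b$, and the kernels by at most $\tilde b$ in $L^1$. Hence

$$
\ell_{k,h}+\mathbb P_{k,h}U_{h+1}+2H\tilde b\ge F_h^\circ\qquad(k\in\mathcal N_T).\tag{10}
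$$

**Step 2: concentration.** Since $\alpha_1=1$, an entry visited $t\ge1$ times is a convex combination of its targets, with deterministic weights $\alpha_t^1,\dots,\alpha_t^t$. Each weight is at most $\alpha_t$, by induction from $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. Thus $\sum_i(\alpha_t^i)^2\le\alpha_t$.

Fix $(x,a,h)$. If its $i$-th visit occurs in episode $k_i$, put

$$
\xi_i=U_{h+1}(x_{k_i,h+1})-\mathbb P_{k_i,h}U_{h+1}(x,a),
$$

and put $\xi_i=0$ if the frame has no such visit. Each visit is a stopping time, known before the next state is drawn. The $\xi_i$ are therefore martingale differences bounded by $H$, and

$$
\Pr\Big(\sum_{i\le t}\alpha_t^i\xi_i<-b_t\Big)\le e^{-\iota/32}=(2SAHK^2)^{-2}.
$$

Let $\mathcal E$ be the event that $\sum_{i\le t}\alpha_t^i\xi_i\ge-b_t$ for all $(x,a,h)$ and all $t\le D$. A union bound gives $\Pr(\mathcal E^c)\le1/K$.

**Step 3: comparison.** On $\mathcal E$, we claim that $F_h\ge F_h^\circ$ for all $h$ throughout the frame. This holds initially. Suppose it has held up to the $t$-th update of some entry $(x,a,h)$. By (10), the $i$-th target of that entry, for each $i\le t$, is at least

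$$
\ell_{k_i,h}(x,a)+U_{h+1}(x_{k_i,h+1})+b_i+2H\tilde b\ \ge\ F_h^\circ(x,a)+\xi_i+b_i .
$$

As $b_i\ge b_t$, the updated entry is at least $F_h^\circ(x,a)+\sum_i\alpha_t^i\xi_i+b_t\ge F_h^\circ(x,a)$. This proves the claim.

Actions are greedy, the tables are nonnegative and $U_1\le H$. So on every sample path,

$$
\frac{Q^-_{k,1}+\lambda C^-_{k,1}}{1+\lambda}\ge U_1(x_{k,1})-H\,\mathbf 1_{\mathcal E^c}.
$$

Average over the frame, apply (8) to both $Q$ and $C$, and take expectations:

$$
\frac{\mathbb E_T[\bar Q_T+\lambda\bar C_T]}{1+\lambda}\ge\mathbb E_{x\sim\mu_0}U_1(x)-\frac HK-\frac{HSA}D\ge\mathbb E_{x\sim\mu_0}U_1(x)-\Delta .
$$

Together with (9), this is the lemma. ∎

## C THE RANGE OF THE BUDGET

This section supports Remark 1 and is not used in the proof of Theorem 1.

**Budgets below one.** Let $B<1$, assume (1), and put $\kappa=B^{-2/3}$. Then $\epsilon\le\delta/2$ holds automatically. We used $B\ge1$ only to obtain (2).

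Now $1/\chi$ and $1/\eta$ are at most $\kappa u$, so the first two bounds in (2) hold with an extra factor $\kappa$. The third holds unchanged, because (1) gives $\Delta\le2H^2/\chi+\epsilon/\iota\le\delta/4$. Thus (5) and (6) remain valid. They give

$$
\mathcal R(K)\le\kappa(1+2/\delta)HK\epsilon,\qquad\text{and}\qquad \mathcal V(K)\le0\ \text{ once }\ \iota\ge\kappa(2+1/\delta).
$$

Both guarantees therefore hold for every fixed $B>0$ and all large $K$.

**Condition (1) alone is not enough.** Take $H=1$, $S=A=2$, $\rho=3/4$ and $\delta=1/4$. Let $K$ be even and large enough for (1). Every episode starts in the same state. There both actions have reward zero, one has utility $0$, and the other has utility $1$.

Spend the budget on one reward of the unused state, with one jump of size $\tilde b=B/M$ inside each frame, alternately up and down. In the two cases below $\tilde b\le1$, and Assumptions 1 and 2 hold.

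- If $B=(K^{3/5}/2)^{3/2}$, then $D=2$. The first action of each frame is decided by the tie rule. Both of its entries then exceed $1$, since $b_1>1$, so it is played again.
- If $B=K^{-3/5}$, then $D=K$, and the multiplier is zero throughout.

In both cases the sequence of actions does not depend on the utilities. Assign utility $0$ to an action played at least $K/2$ times. Then $\mathcal V(K)\ge K/4$. Zero violation thus requires both an upper and a lower restriction on $B$.
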